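\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\SB}{\texttt{SB}}
\newcommand{\HYPE}{\texttt{HYPE}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{PAC-Bayes at the end of its leash:\\ optimal lower tails for self-bounding risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the self-bounding approach to PAC-Bayes bounds with a
hypothesis-dependent range (\HYPE) can be pushed. Generalisation depends on the
lower tail of the empirical risk, so we study the lower tail of
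$(a,b)$-self-bounding functions. For $a\le1$ we find the optimal exponential
moment bound, including its dependence on the sample size. The extremal
functions are softened binomial counts, and at $a=0$ the tail is doubly
exponential. For $a>1$ we prove a negative binomial bound. It gains up to a
factor of order $\log a$ in the exponent over earlier results, and is optimal up
to an absolute constant. The case $a\le1$ gives a PAC-Bayesian bound whose
remainder term cannot be reduced. For linear regression in dimension $N$, the
sample size needed by \HYPE{} bounds drops from order $N$ to order $\sqrt N$,
and no prior, divergence or softening function lowers it further.
\end{abstract}

\section{Introduction}

PAC-Bayes theory, which goes back to Shawe-Taylor and Williamson (1997) and
McAllester (1999), turns a bound on one exponential moment into a guarantee for
all randomised predictors at once. For averages of losses in $[0,1]$ this moment
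is well understood (Catoni, 2007). Haddouche, Guedj, Rivasplata and Shawe-Taylor
(2020) reached unbounded losses through the \HYPE{} condition
$\ell(h,z)\le K(h)$. They controlled the moment by exhibiting a
$(\beta,(1-\beta)m)$-self-bounding function of the $m$ observations, with
$\beta\in[0,1]$, and applied the outcome to linear regression. Our goal is to
find the limits of both steps.

Later work has improved the passage from a moment bound to a PAC-Bayes bound.
Rodr\'iguez-G\'alvez et al.\ (2023) optimise the free parameter, and Casado et
al.\ (2024) average hypothesis-dependent terms under the posterior instead of the
prior. The \HYPE{} condition itself remains in use (Lemire Paquin et al., 2026).
As for the moment, the lower tail of $(1,0)$-self-bounding functions obeys a
sharp Poisson bound (Boucheron et al., 2000). For general $(a,b)$, the bounds of
McDiarmid and Reed (2006), Maurer (2006), Boucheron et al.\ (2009) and Crowley
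and Esnaola (2025) are of Gaussian or Bernstein type.

Haddouche et al.\ apply an upper tail inequality to the reflected loss
$K(h)-\ell$. Reflection relies on the risk being a sum, and it discards the
information that the risk may be far below its range. We work on the lower tail
directly. Our main tool is a nonlinear semigroup which lowers a self-bounding
function slowly while shrinking its increments quickly.

\paragraph{Our contributions are threefold.}
(i) We determine the worst-case lower exponential moment of $(a,b)$-self-bounding
functions: exactly for $a\le1$, the range considered by Haddouche et al., and up
to an absolute constant in the exponent for $a>1$.
(ii) We deduce a PAC-Bayesian bound for unbounded, possibly non-additive risks,
with a matching lower bound.
(iii) We show that $\sqrt N/m$ is the optimal order of the complexity term of a
\HYPE{} bound for linear regression at fixed accuracy, when $m\ge\sqrt N$. The
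bounds of Haddouche et al.\ and Casado et al.\ give at best $\sqrt{N/m}$.

\paragraph{Outline.}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:moment} contains the
moment bounds and the extremal examples, and Section~\ref{sec:check} checks them
against classical inequalities. Section~\ref{sec:pb} derives the PAC-Bayesian
bound and Section~\ref{sec:reg} treats linear regression.
Appendix~\ref{sec:existing} compares our results with earlier ones and credits
the ideas we borrow. The three longer proofs are in Appendix~\ref{sec:proofs}.

\section{Notation}\label{sec:notation}

Let $X=(X_1,\dots,X_m)$ have independent coordinates in a measurable space
$\mathcal X$, with law $\pi=\pi_1\otimes\dots\otimes\pi_m$. All functions are
measurable. The vector $x$ without its $i$th entry is $x^{(i)}$, and
$|x|=\sum_ix_i$ when $x\in[0,1]^m$. We write $\kl(q\|p)$ for the Kullback--Leibler
divergence between Bernoulli laws.

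\begin{definition}[McDiarmid and Reed, 2006; Boucheron et al., 2009]
Let $a,b\ge0$. The class $\SB(a,b)$ of \textbf{$(a,b)$-self-bounding} functions
consists of the $f:\mathcal X^m\to\R$ for which there are
$f_1,\dots,f_m:\mathcal X^{m-1}\to\R$ such that, for all $x$ and $i$,
\[
0\le f(x)-f_i(x^{(i)})\le1,\qquad
\sum_{i=1}^m\big(f(x)-f_i(x^{(i)})\big)\le af(x)+b .
\]
\end{definition}

Such a function is bounded. Throughout, $Z=f(X)$ and $v=a\E Z+b$. For $s,y>0$
and $\rho\in(0,1]$ we set
\[
\rho_s=\frac{1-e^{-s}}{s},\qquad
\omega_a(\rho)=\int_\rho^1t^{a-1}dt=\frac{1-\rho^a}{a},\qquad
\eta(y)=y-1-\log y,
\]
with $\omega_0(\rho)=\log(1/\rho)$. The function
$s\mapsto1/\rho_s=\frac s2+\frac s2\coth\frac s2$ is increasing and convex, and
$1+s/2\le1/\rho_s<1+s$. Jensen's inequality gives $\rho_s\ge e^{-s/2}$.

Given $s$, we attach to each $\rho\in[\rho_s,1]$ the number
$p=p(\rho)=(1/\rho_s-1/\rho)/s\in[0,1)$. It satisfies
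\begin{equation}\label{eq:p}
1-p+pe^{-s}=\frac{\rho_s}{\rho},\qquad
\eta\Big(\frac{\rho}{\rho_s}\Big)=s\rho p+\log(1-p+pe^{-s}),\qquad
\frac{d}{d\rho}\,\eta\Big(\frac{\rho}{\rho_s}\Big)=sp .
\end{equation}
Our main results are expressed through the function
\begin{equation}\label{eq:Phi}
\Phi_a(s,u)=\min_{\rho_s\le\rho\le1}
\Big\{su\,\omega_a(\rho)+\eta\Big(\frac{\rho}{\rho_s}\Big)\Big\},
\qquad s>0,\ u\ge0 .
\end{equation}

\section{Exponential moment in the lower tail}\label{sec:moment}

We begin with the upper bound on the moment.

\begin{theorem}\label{th:main}
If $f\in\SB(a,b)$, then for every $s>0$,
\[
\log\E\,e^{-s(Z-\E Z)}\;\le\;m\,\Phi_a(s,v/m)\;\le\;v\,s\,\omega_a(\rho_s).
\]
\end{theorem}

The second inequality is the choice $\rho=\rho_s$ in \eqref{eq:Phi}. The first is
proved in Appendix~\ref{sec:proofmain}.

\begin{remark}\label{rem:double}
For $a=0$ and $b>0$ the right-hand side is at most $bs\log(1+s)$. Markov's
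inequality with $s=e^{t/b-1}-1$ gives the doubly exponential tail
\[
\PP(Z\le\E Z-t)\le\exp\big(-b(e^{t/b-1}-1)\big),\qquad t>b .
\]
\end{remark}

To build extremal functions for $a\in[0,1]$, define
\[
\psi_a(y)=y\quad(0\le y\le1),\qquad \psi_a(y)=1+\int_1^yt^{a-1}dt\quad(y\ge1).
\]
These are softening functions in the sense of Haddouche et al. In fact
$\psi_{1/2}$, which equals $2\sqrt y-1$ for $y\ge1$, is one of their two
examples. They soften each loss, whereas we soften the sum.

\begin{lemma}\label{l:soft}
Let $a\in[0,1]$, $k>0$ and $G(y)=k\psi_a(y/k)$. On $[0,1]^m$, the function
$x\mapsto G(|x|)$ belongs to $\SB(a,(1-a)k+1)$.
\end{lemma}

\begin{proof}
The function $G$ is concave with $0\le G'\le1$. It satisfies
$yG'(y)\le aG(y)+(1-a)k$, with equality for $y\ge k$. Take $f_i=G(|x|-x_i)$ and
put $y=(|x|-1)_+$. Then $0\le G(|x|)-f_i\le x_iG'(y)\le1$. The sum of these
differences is at most $(y+1)G'(y)\le aG(|x|)+(1-a)k+1$.
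\end{proof}

\begin{theorem}\label{th:opt}
Let $a\in[0,1]$ and $s,u>0$. There are i.i.d.\ Bernoulli variables $X_i$ and, for
each $m$, a number $b\ge0$ and a non-negative $f\in\SB(a,b)$ on $\{0,1\}^m$ such
that $v=um$ and
\[
\lim_{m\to\infty}\frac1m\log\E\,e^{-s(Z-\E Z)}=\Phi_a(s,u).
\]
\end{theorem}

\begin{proof}
Let $\rho$ attain the minimum in \eqref{eq:Phi} and let $p=p(\rho)$. By
\eqref{eq:p} the objective has derivative $s(p(\rho)-u\rho^{a-1})$, which is
negative at $\rho_s$. Hence $\rho>\rho_s$, $p>0$, and
\begin{equation}\label{eq:foc}
p\rho^{1-a}\le u,\qquad\text{with equality unless }\rho=1 .
\end{equation}
Let the $X_i$ have mean $p$. Take $k=m\rho p$ in Lemma~\ref{l:soft}, and set
$f(x)=\theta G(|x|)$ with $\theta=um/(um+1)$. Then $f\in\SB(a,b)$ for
$b=\theta((1-a)k+1)$. By Jensen's inequality and \eqref{eq:foc},
\[
a\E Z+b\le\theta\big(aG(mp)+(1-a)k+1\big)=\theta(mp\rho^{1-a}+1)\le um .
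\]
We increase $b$ until $v=um$.

Let $q=pe^{-s}/(1-p+pe^{-s})$. By \eqref{eq:p},
$q=\rho pe^{-s}/\rho_s\le\rho p$, so $mq\le k\le mp$. Using \eqref{eq:foc} and
$\omega_a(1)=0$,
\[
\frac{G(mp)-G(mq)}m=p\rho^{1-a}\omega_a(\rho)+\rho p-q=u\,\omega_a(\rho)+\rho p-q .
\]
We have $|Z-G(|X|)|\le1/u$, and $\E G(|X|)=G(mp)+O(\sqrt m)$ because $G$ is
$1$-Lipschitz. The event $|X|=\lfloor mq\rfloor$ has probability
$e^{-m\kl(q\|p)+o(m)}$. Restricting the expectation to it gives
\[
\frac1m\log\E\,e^{-s(Z-\E Z)}\ge su\,\omega_a(\rho)+s\rho p-sq-\kl(q\|p)-o(1).
\]
Since $sq+\kl(q\|p)=-\log(1-p+pe^{-s})$, the right-hand side is
$\Phi_a(s,u)-o(1)$ by \eqref{eq:p}. Theorem~\ref{th:main} gives the reverse
inequality.
\end{proof}

\begin{remark}
As $u\to0$ the minimiser in \eqref{eq:Phi} tends to $\rho_s$, so
$\Phi_a(s,u)/u\to s\,\omega_a(\rho_s)$. For $a\le1$ and every $s$, the number
$s\,\omega_a(\rho_s)$ is therefore the best coefficient of $v$ in a bound that
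does not involve $m$.
\end{remark}

We turn to $a>1$. Replacing $f$ by $f+b/a$, we may assume $b=0$, which forces
$f\ge0$. Put
\[
\kappa_a(s)=\frac{\log\big(1+(a-1)(1-e^{-s})\big)}{a-1}
=\int_0^s\frac{dt}{1+a(e^t-1)} .
\]
Then $e^{-\kappa_a(s)\E Z}$ is the Laplace transform of the negative binomial law
with mean $\E Z$ and variance $a\E Z$.

\begin{theorem}\label{th:nb}
If $a>1$ and $f\in\SB(a,0)$, then $\E e^{-sZ}\le e^{-\kappa_a(s)\E Z}$ for every
$s>0$. In particular,
\[
\PP(Z=0)\le\exp\Big(-\frac{\log a}{a-1}\,\E Z\Big).
\]
\end{theorem}

\begin{proof}
Let $\varphi=e^{-sZ}/\E e^{-sZ}$ and $D_i=Z-f_i(X^{(i)})$. Let $\E_i$ integrate
out $X_i$, and write $F_i=\E[Z\mid X_1,\dots,X_i]$, so that $\E_iF_i=F_{i-1}$.
Then
\[
\E Z-\E[\varphi Z]=-\sum_i\E[(F_i-\E_iF_i)\varphi]=\sum_i\E[F_i(\E_i\varphi-\varphi)].
\]
The $i$th term is unchanged if we subtract from $F_i$ a function of $X^{(i)}$. We
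may thus replace $F_i$ by $\E[D_i\mid X_1,\dots,X_i]\in[0,1]$, and the term is at
most $\E(\E_i\varphi-\varphi)_+$.

Since $f\ge f_i$, we have
$\E_i\varphi\le\varphi e^{sD_i}\le\varphi\,(1+(e^s-1)D_i)$. Therefore
\[
\E Z-\E[\varphi Z]\le(e^s-1)\sum_i\E[\varphi D_i]\le a(e^s-1)\E[\varphi Z].
\]
This reads $-\frac{d}{ds}\log\E e^{-sZ}\ge\E Z/(1+a(e^s-1))$. Integration gives
the first claim, and $s\to\infty$ gives the second.
\end{proof}

The next result shows that this exponent has the right order for all $a$ and $s$.
Its proof is in Appendix~\ref{sec:proofnb}.

\begin{theorem}\label{th:nbopt}
There is an absolute constant $C$ with the following property. For all $a>1$ and
$s\in(0,\infty]$, some $f\in\SB(a,0)$ of independent fair bits has $\E Z>0$ and
\[
\E e^{-sZ}\ge e^{-C\kappa_a(s)\E Z}.
\]
For $s=\infty$ the left-hand side means $\PP(Z=0)$.
\end{theorem}

Sums of independent copies give examples with $\E Z$ as large as we wish.

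\section{Safety check: the classical inequalities}\label{sec:check}

An optimal bound should contain the familiar ones, and we verify that it does.

\begin{proposition}\label{p:check}
For all $a,u\ge0$ and $s>0$, we have $\Phi_a(s,u)\le\min\{s^2/8,\,us^2/2\}$ and
$\Phi_1(s,u)\le u(e^{-s}-1+s)$. If $u\le1/2$, then
$\Phi_1(s,u)=su+\log(1-u+ue^{-s})$.
\end{proposition}

\begin{proof}
At $\rho=1$ the objective in \eqref{eq:Phi} is $sp+\log(1-p+pe^{-s})$, which is
at most $s^2/8$ by Hoeffding's lemma. At $\rho=\rho_s$ we use
$\omega_a(\rho_s)\le\log(1/\rho_s)\le s/2$ and $s\,\omega_1(\rho_s)=e^{-s}-1+s$.
For $a=1$ the derivative of the objective is $s(p(\rho)-u)$, and $p(\rho)$
increases from $0$ to $p(1)\ge1/2$. If $u\le1/2$ the minimum is thus at
$p(\rho)=u$, and \eqref{eq:p} gives its value.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} thus contains the bounded differences inequality, the
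Gaussian lower tail with variance $v$, and the Poisson lower tail of Boucheron et
al.\ (2000). It also extends the binomial Chernoff bound for the lower tail from
sums to all of $\SB(1,0)$, provided $\E Z\le m/2$.
\end{remark}

\section{PAC-Bayesian bounds with self-bounding risks}\label{sec:pb}

Let $\mathcal H$ be a set of predictors and $\mathcal S=(z_1,\dots,z_m)$ an
i.i.d.\ sample. An empirical risk is a non-negative function $R_m(h)$ of $h$ and
$\mathcal S$, and $R(h)=\E_{\mathcal S}R_m(h)$. We write $\E_Q$ for the
expectation over $h\sim Q$. For $K:\mathcal H\to(0,\infty)$, a loss is
$\HYPE(K)$ if $0\le\ell(h,z)\le K(h)$ for all $h$ and $z$.

\begin{definition}
An empirical risk is $\HYPE(K,a,b)$ if, for every $h$, the function
$\mathcal S\mapsto mR_m(h)/K(h)$ belongs to $\SB(a,b)$.
\end{definition}

The sample average of a $\HYPE(K)$ loss is $\HYPE(K,1,0)$. So is the worst
reweighted risk $\max_w\frac1m\sum_iw(z_i)\ell(h,z_i)$ over finitely many weight
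functions with values in $[0,1]$. Softened averages give examples with $a<1$, by
Lemma~\ref{l:soft}.

\begin{theorem}\label{th:pb}
Let $R_m$ be $\HYPE(K,a,b)$. Fix a data-free prior $P$, $\lambda>0$ and
$\delta\in(0,1)$, and put $s(h)=\lambda K(h)/m$ and $u(h)=aR(h)/K(h)+b/m$. With
probability at least $1-\delta$, every $Q\ll P$ satisfies
\begin{equation}\label{eq:pb1}
\E_QR\le\E_QR_m+\frac{\KL(Q\|P)+\log(1/\delta)}{\lambda}
+\frac m\lambda\,\E_Q\Phi_a\big(s(h),u(h)\big)
\end{equation}
and
\begin{equation}\label{eq:pb2}
\E_Q\big[\rho_{s(h)}^a\,R(h)\big]\le\E_QR_m+\frac{\KL(Q\|P)+\log(1/\delta)}{\lambda}
+\frac bm\,\E_Q\big[K(h)\,\omega_a(\rho_{s(h)})\big].
\end{equation}
\end{theorem}

\begin{proof}
Let $Y(h)=\lambda(R(h)-R_m(h))-m\Phi_a(s(h),u(h))$. Theorem~\ref{th:main} gives
$\E_{\mathcal S}e^{Y(h)}\le1$. By the Fubini theorem and Markov's inequality,
$\E_Pe^Y\le1/\delta$ with probability at least $1-\delta$. On that event, the
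change of measure inequality $\E_QY\le\KL(Q\|P)+\log\E_Pe^Y$ gives
\eqref{eq:pb1}. For \eqref{eq:pb2}, first decrease $Y$ by replacing $\Phi_a(s,u)$
with $su\,\omega_a(\rho_s)$.
\end{proof}

With $\lambda=m^\alpha$, the exponent $m\Phi_a$ takes the place of
$K(h)^2/(2m^{1-2\alpha})=ms(h)^2/2$ in Theorems 3.3 and 3.4 of Haddouche et al.
By Proposition~\ref{p:check} it is at most $\min\{1/4,u(h)\}$ times as large. No
smaller function of $(s,u)$ is admissible, whatever the method of proof.

\begin{proposition}\label{p:pbopt}
Let $a\in[0,1]$, $s,u>0$ and $\varepsilon\in(0,1)$. For all large $m$ and all
$\lambda>0$, there are a prior $P$ and a $\HYPE(K,a,b)$ risk, with $s(h)=s$ and
$u(h)=u$ for every $h$, such that with probability at least $1-\varepsilon$ some
$Q$ with $Q\ll P\ll Q$ satisfies
\[
\E_QR\ge\E_QR_m+\frac{\KL(Q\|P)}{\lambda}+\frac m\lambda\big(\Phi_a(s,u)-\varepsilon\big).
\]
\end{proposition}

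\begin{proof}
Take $f$, $b$ and $p$ from the proof of Theorem~\ref{th:opt}. Let $P$ be uniform
on $\mathcal H=\{1,\dots,M\}$, and let each $z_i\in\{0,1\}^M$ have independent
entries of mean $p$. Set $K=sm/\lambda$ and
$R_m(h)=\frac Kmf(z_{1,h},\dots,z_{m,h})$. For $Q\propto e^{\lambda(R-R_m)}P$,
\[
\lambda\E_Q[R-R_m]-\KL(Q\|P)=\log\E_Pe^{\lambda(R-R_m)} .
\]
As $M\to\infty$ the right-hand side tends in probability to
$\log\E e^{-s(Z-\E Z)}$, by the law of large numbers. For large $m$ this limit
exceeds $m(\Phi_a(s,u)-\varepsilon)$.
\end{proof}

\section{The linear regression problem}\label{sec:reg}

Let $\mathcal H=\R^N$ and $\ell(h,(x,y))=|\langle h,x\rangle-y|$, with
$\|x\|\le1$ and $|y|\le1$. This loss is $\HYPE(K)$ for $K(h)=\|h\|+1$. In this
section $R_m$ is the sample average. Theorem 6.1 of Haddouche et al.\ needs $m$
of order $N$ here (Appendix~\ref{sec:existingreg}). The lower tail brings this
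down to $\sqrt N$.

\begin{proposition}\label{p:reg}
Let $\varepsilon\in(0,1]$, $P=\mathcal N(0,\varepsilon^2I_N)$ and
$r=2+\varepsilon\sqrt{2N}$. For any $\HYPE(K)$ loss, with probability at least
$1-\delta$, every $Q\ll P$ supported in $\{K\le r\}$ satisfies
\[
\E_QR\le(1+\varepsilon)\Big(\E_QR_m+\frac{r\,(\KL(Q\|P)+\log(1/\delta))}{\varepsilon m}\Big).
\]
For the regression loss and any $\|h^*\|\le1$, one such $Q$ has
$\KL(Q\|P)\le1/(2\varepsilon^2)+\log2$ and
$\E_Q\ell(h,z)\le\ell(h^*,z)+\varepsilon$ for all $z$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:pb2} with $a=1$, $b=0$ and $\lambda=\varepsilon m/r$. On
$\{K\le r\}$ we have $\rho_{s(h)}\ge\rho_\varepsilon\ge1/(1+\varepsilon)$.

For the second claim, let $Q$ be $\mathcal N(h^*,\varepsilon^2I_N)$ conditioned
on $\|h-h^*\|\le\varepsilon\sqrt{2N}$, an event of probability at least $1/2$.
Since $\E_Qh=h^*$, we get $\KL(Q\|P)\le\|h^*\|^2/(2\varepsilon^2)+\log2$. Under
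$Q$ the vector $h-h^*$ is rotation invariant and has mean square norm at most
$\varepsilon^2N$. Hence $\E_Q|\langle h-h^*,x\rangle|\le\varepsilon$.
\end{proof}

Haddouche et al.\ suggest softening as a remedy for large $N$ (their Remark 6.2).
The next theorem limits this remedy, together with every other choice of a
complexity term depending on the posterior.

\begin{theorem}\label{th:reg}
Let $K(h)=\|h\|+1$, and let $\mathcal C$ be any map from probability measures on
$\R^N$ to $[0,\infty]$. Suppose that for every data distribution and every
$\HYPE(K)$ loss, with probability at least $1/2$,
\begin{equation}\label{eq:valid}
\E_QR\le2\,\E_QR_m+\mathcal C(Q)\qquad\text{for all }Q .
\end{equation}
Then there is a unit vector $x$ such that every $Q$ with
$\E_Q|\langle h,x\rangle-1|\le1/4$ has
\[
\mathcal C(Q)\ge\frac1{2000}\min\Big\{1,\frac{\sqrt N}{m}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proofreg}. The hard instance is noiseless:
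every observation equals $(x,1)$, and $h^*=x$ has zero risk.
Proposition~\ref{p:reg} with $\varepsilon=1/4$ and $\delta=1/2$ gives a valid
$\mathcal C$ and a posterior of risk at most $1/4$ with
$\mathcal C(Q)=O(\sqrt N/m)$. The two results therefore match for $m\ge\sqrt N$.

\begin{remark}
A softened empirical risk is at most $R_m$. So for any prior, threshold and
softening function, the remaining terms in Theorem 5.5 of Haddouche et al.\ form
a valid $\mathcal C$ when $\delta\le1/2$. The obstruction concerns bounds that
use only the range of the loss. Bounds that use its linear structure can be
dimension-free (Bartlett and Mendelson, 2002).
\end{remark}

\section{Conclusion}

For $a\le1$, the function $\Phi_a$ is the best lower exponential moment bound in
terms of $a$ and $v/m$, and softened sums attain it. In linear regression the
range condition supports a quadratic saving in sample size and no more. We have
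not found the exact constant for $a>1$, nor the optimal dependence on the
accuracy $\varepsilon$ in Section~\ref{sec:reg}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
P.~Bartlett and S.~Mendelson (2002). Rademacher and Gaussian complexities: risk
bounds and structural results. \emph{JMLR} 3.

S.~Bobkov, I.~Gentil and M.~Ledoux (2001). Hypercontractivity of Hamilton--Jacobi
equations. \emph{J.\ Math.\ Pures Appl.} 80.

S.~Boucheron, G.~Lugosi and P.~Massart (2000). A sharp concentration inequality
with applications. \emph{Random Structures Algorithms} 16.

S.~Boucheron, G.~Lugosi and P.~Massart (2009). On concentration of self-bounding
functions. \emph{Electron.\ J.\ Probab.} 14.

S.~Boucheron, G.~Lugosi and P.~Massart (2013). \emph{Concentration Inequalities}.
Oxford University Press.

I.~Casado, L.~Ortega, A.~P\'erez and A.~Masegosa (2024). PAC-Bayes-Chernoff
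bounds for unbounded losses. arXiv:2401.01148.

O.~Catoni (2007). \emph{PAC-Bayesian Supervised Classification}. IMS Lecture
Notes 56.

S.~Chatterjee (2005). Concentration inequalities with exchangeable pairs.
arXiv:math/0507526.

G.~Crowley and I.~Esnaola (2025). Symmetry of concentration and scaling for
self-bounding functions. arXiv:2509.22375.

V.~Feldman, P.~Kothari and J.~Vondr\'ak (2014). Tight bounds on $\ell_1$
approximation and learning of self-bounding functions. arXiv:1404.4702.

M.~Haddouche, B.~Guedj, O.~Rivasplata and J.~Shawe-Taylor (2020). PAC-Bayes
unleashed: generalisation bounds with unbounded losses. arXiv:2006.07279.

S.~Janson (1990). Poisson approximation for large deviations. \emph{Random
Structures Algorithms} 1.

A.~Lemire Paquin, B.~Chaib-Draa and P.~Gigu\`ere (2026). Smoothness-based
derandomization of PAC-Bayes bounds. arXiv:2606.19105.

R.~Livni (2023). Information theoretic lower bounds for information theoretic
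upper bounds. \emph{NeurIPS}.

R.~Livni and S.~Moran (2020). A limitation of the PAC-Bayes framework.
\emph{NeurIPS}.

A.~Maurer (2006). Concentration inequalities for functions of independent
variables. \emph{Random Structures Algorithms} 29.

D.~McAllester (1999). PAC-Bayesian model averaging. \emph{COLT}.

C.~McDiarmid and B.~Reed (2006). Concentration for self-bounding functions and an
inequality of Talagrand. \emph{Random Structures Algorithms} 29.

R.~O'Donnell and K.~Wimmer (2007). Approximation by DNF: examples and
counterexamples. \emph{ICALP}.

B.~Rodr\'iguez-G\'alvez, R.~Thobaben and M.~Skoglund (2023). More PAC-Bayes
bounds: from bounded losses, to losses with general tail behaviors, to anytime
validity. arXiv:2306.12214.

J.~Shawe-Taylor and R.~Williamson (1997). A PAC analysis of a Bayesian estimator.
\emph{COLT}.

M.~Talagrand (1996). How much are increasing sets positively correlated?
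\emph{Combinatorica} 16.
\par}

\appendix

\section{Existing work}\label{sec:existing}

\subsection{Boucheron et al., 2009, and Crowley and Esnaola, 2025}

For non-negative $f\in\SB(a,b)$ and $0<t\le\E Z$, Boucheron et al.\ (2009) prove
\[
\PP(Z\le\E Z-t)\le\exp\Big(-\frac{t^2}{2(v+c_-t)}\Big),\qquad c_-=\frac{(1-3a)_+}{6}.
\]
This refines McDiarmid and Reed (2006) and Maurer (2006). For $a<1/3$, Crowley
and Esnaola (2025) state the bound $\exp(-t^2/(2v+at))$. Both bounds follow from
Theorem~\ref{th:main} and Proposition~\ref{p:check}.

The improvement is one of order at both ends of the range of $a$. At $a=0$,
Remark~\ref{rem:double} has an exponent growing exponentially in $t$, against at
most quadratically above. For $a>1$ and $b=0$, the bound above gives
$\PP(Z=0)\le e^{-\E Z/(2a)}$, and Theorem~\ref{th:nb} multiplies this exponent by
more than $2\log a$.

\subsection{Haddouche et al., 2020, and Casado et al., 2024}\label{sec:existingreg}

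In the setting of Section~\ref{sec:reg}, Theorem 6.1 of Haddouche et al.\ uses
the prior $\mathcal N(0,\sigma^2I_N)$ with $\sigma^2=tm^{1-2\alpha}$ and
$0<t<1$. Its complexity term is at least
$m^{-\alpha}\big(\KL(Q\|P)+\frac N2\log\frac1{1-t}\big)$. Since
$\KL(Q\|P)\ge\|\E_Qh\|^2/(2\sigma^2)$, this is at least $\|\E_Qh\|\sqrt{N/m}$ for
all $t$ and $\alpha$.

Applied to a $\HYPE(K)$ loss, the sub-Gaussian bound of Casado et al.\ has a
complexity term of order $\sqrt{\E_Q[K^2](\KL(Q\|P)+\log(m/\delta))/m}$. Let
$\zeta=\sqrt N\langle h,x\rangle/\|h\|$, with $\zeta=0$ at $h=0$. For any prior,
averaging over $x\in\{\pm N^{-1/2}\}^N$ yields an $x$ with
$\E_Pe^{\zeta^2/4}\le\sqrt2$. The Cauchy--Schwarz inequality and a change of
measure then give
\[
N\langle\E_Qh,x\rangle^2\le\E_Q[K^2]\,\big(4\KL(Q\|P)+2\log2\big).
\]
So this term is also at least of order $\sqrt{N/m}$ for posteriors that fit
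$(x,1)$.

\subsection{Sources of the techniques}

For sample averages, \eqref{eq:pb2} is a Catoni-type bound, and placing the
hypothesis-dependent term under the posterior is as in Casado et al.
Proposition~\ref{p:reg} uses only this classical case.

Differentiating a log-Laplace transform along a Hamilton--Jacobi semigroup is the
method of Bobkov et al.\ (2001). The second part of Lemma~\ref{l:flow} is a
nonlinear counterpart of the pointwise noise stability proved by Feldman et al.\
(2014) on the cube. The proof of Theorem~\ref{th:nb} bounds the derivative of the
Laplace transform directly, in the manner of Janson (1990) and Chatterjee (2005).
Random DNF formulas like the one in Appendix~\ref{sec:proofnb} go back to
Talagrand (1996) and O'Donnell and Wimmer (2007).

Livni and Moran (2020) and Livni (2023) prove limitations of bounds based on the
KL divergence and on mutual information. Theorem~\ref{th:reg} differs in allowing
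an arbitrary complexity term, with the obstruction coming from the growth of $K$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proofmain}

We first reduce to a finite space. There is a refining sequence of finite
partitions of $\mathcal X$ whose products generate $\sigma$-algebras
$\mathcal G_n$ such that $f$ is $\sigma(\bigcup_n\mathcal G_n)$-measurable. By
independence, $\E[f_i\mid\mathcal G_n]$ does not depend on the $i$th coordinate.
The inequalities defining $\SB(a,b)$ are linear, so
$\E[f\mid\mathcal G_n]\in\SB(a,b)$ on the product of the non-null cells. These
functions have mean $\E Z$, and they converge to $f$ boundedly and almost surely.

We may thus assume that the space is finite and that $\pi$ has full support. For
a function $W$ write $d_iW=W-\min_{x_i}W$. Since $f_i\le\min_{x_i}f$, we have
$d_if\le1$ and $\sum_id_if\le af+b$. Define $(V_\tau)_{\tau\ge0}$ by
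\[
V_0=f,\qquad\partial_\tau V_\tau=-\sum_{i=1}^md_iV_\tau .
\]
This is a finite-dimensional differential equation with a Lipschitz right-hand
side. It has a unique $C^1$ solution, which is the limit of its Euler scheme.

\begin{lemma}\label{l:flow}
For all $\tau\ge0$ and all $i$, we have $d_iV_\tau\le e^{-\tau}$ and
$V_\tau\ge f-\omega_a(e^{-\tau})(af+b)$.
\end{lemma}

\begin{proof}
For $0<\epsilon\le1/\max\{m,a\}$ let
\[
SW=W-\epsilon\sum_jd_jW=(1-m\epsilon)W+\epsilon\sum_j\min_{x_j}W .
\]
The map $S$ preserves order, is positively homogeneous, and commutes with adding
constants.

Consider the seminorm $\|W\|_i=\max d_iW$. Taking $\min_{x_j}$ does not increase
it for $j\ne i$, and makes it zero for $j=i$. Hence
$\|SW\|_i\le(1-\epsilon)\|W\|_i$.

Next, $Sf\ge(1-a\epsilon)f-\epsilon b$. By induction,
\[
S^nf\ge(1-a\epsilon)^nf-\epsilon b\sum_{l<n}(1-a\epsilon)^l .
\]
Take $\epsilon=\tau/n$ and let $n\to\infty$. We obtain
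$\|V_\tau\|_i\le e^{-\tau}$ and
$V_\tau\ge e^{-a\tau}f-b\,\omega_a(e^{-\tau})$, which is the claim.
\end{proof}

The next inequality uses only the condition $d_if\le1$.

\begin{proposition}\label{p:hyper}
For $s>0$ and $\rho\in[\rho_s,1]$,
\[
\log\E e^{-sf}\le-s\,\E V_{\log(1/\rho)}+m\,\eta(\rho/\rho_s).
\]
\end{proposition}

\begin{proof}
Let $p=p(\rho)$. For $t\in(0,s]$ set
\[
y(t)=1-p+pe^{-t},\qquad
T(t)=\frac{\rho\,y(t)}{1-e^{-t}}=\rho\Big(\frac1{1-e^{-t}}-p\Big),\qquad
L(t)=tT(t).
\]
The function $L(t)=\rho(1/\rho_t-pt)$ is positive and convex, with $L(0+)=\rho$
and $L(s)=1$. Hence $L\le1$ on $(0,s]$, and we may define
\[
W_t=V_{\log(1/L(t))},\qquad\phi(t)=-T(t)\log\E\,e^{-W_t/T(t)} .
\]
Since $T(s)=1/s$ and $T(0+)=\infty$,
\begin{equation}\label{eq:ends}
\phi(s)=-\frac1s\log\E e^{-sf},\qquad\phi(0+)=\E V_{\log(1/\rho)} .
\end{equation}

\emph{The derivative.} Fix $t$, and let $\nu$ be the probability measure
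proportional to $e^{-W_t/T}\pi$. By Lemma~\ref{l:flow}, $\xi_i=d_iW_t/L$ takes
values in $[0,1]$. Put $q=\frac1m\sum_i\E_\nu\xi_i$. The equation for $V$ gives
$\partial_tW_t=L'\sum_i\xi_i$, whatever the sign of $L'$. Therefore
\begin{equation}\label{eq:der}
\phi'=T'\,\KL(\nu\|\pi)+mL'q .
\end{equation}

\emph{The entropy.} Let $\nu_i$ be the conditional law of $X_i$ given $X^{(i)}$
under $\nu$. Sub-additivity of entropy (Boucheron et al., 2013, Chapter 4) states
that $\KL(\nu\|\pi)\le\sum_i\E_\nu\KL(\nu_i\|\pi_i)$. As $L/T=t$, the law $\nu_i$
is proportional to $e^{-t\xi_i}\pi_i$. By convexity of the exponential,
\[
\KL(\nu_i\|\pi_i)=-t\,\E_{\nu_i}\xi_i+\log\E_{\nu_i}e^{t\xi_i}
\le-t\,\E_{\nu_i}\xi_i+\log\big(1+(e^t-1)\E_{\nu_i}\xi_i\big).
\]
Jensen's inequality gives $\KL(\nu\|\pi)\le m\big(-tq+\log(1+(e^t-1)q)\big)$. We
now apply $\log w\le wy-1-\log y$ with $w=1+(e^t-1)q$ and $y=y(t)$:
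\begin{equation}\label{eq:ent}
\KL(\nu\|\pi)\le m\big(\eta(y)+q\,[\,y(e^t-1)-t\,]\big).
\end{equation}

\emph{The cancellation.} We have $T'=-\rho e^{-t}/(1-e^{-t})^2<0$, so
$T'y(e^t-1)=-T$. It follows that $T'[\,y(e^t-1)-t\,]=-T-tT'=-L'$. When we insert
\eqref{eq:ent} in \eqref{eq:der}, the terms in $q$ cancel and
\[
\phi'\ge m\,T'\,\eta(y).
\]

\emph{Integration.} Let $F=-T\eta(1/y)=-\rho p-T\log y$. Since
\[
-\frac{Ty'}{y}=\frac{\rho pe^{-t}}{1-e^{-t}}=T'(y-1),
\]
we have $F'=T'\eta(y)$. Also $F(0+)=0$, because $T=O(1/t)$ and
$\eta(1/y)=O(t^2)$. By \eqref{eq:p}, $F(s)=-\eta(\rho/\rho_s)/s$. Hence
$\phi(s)-\phi(0+)\ge-m\,\eta(\rho/\rho_s)/s$, and \eqref{eq:ends} concludes.
\end{proof}

Lemma~\ref{l:flow} gives $\E V_{\log(1/\rho)}\ge\E Z-v\,\omega_a(\rho)$. With
Proposition~\ref{p:hyper} this yields
\[
\log\E e^{-s(Z-\E Z)}\le sv\,\omega_a(\rho)+m\,\eta(\rho/\rho_s).
\]
Minimising over $\rho\in[\rho_s,1]$ proves Theorem~\ref{th:main}.\qed

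\subsection{Proof of Theorem \ref{th:nbopt}}\label{sec:proofnb}

Let $C_0$ be a large absolute constant. Suppose first that $a\min\{s,1\}\le C_0$.
Then $\kappa_a(s)\ge(1-e^{-s})/(1+C_0)$. A single fair bit $Z$ satisfies
$-\log\E e^{-sZ}\le2(1-e^{-s})\E Z$, which settles this case.

Now assume $a\min\{s,1\}>C_0$. Let $k$ be the largest even integer with
$2k\le a$, and set
\[
m=k^3,\qquad
j=\begin{cases}\lceil\log(ks)\rceil&\text{if }s\le1,\\
\lceil2\log k\rceil&\text{if }s>1,\end{cases}
\qquad n_l=\frac m2-ljk^2\quad(l=1,2,3).
\]
For $C_0$ large, $k$ is large, $k\ge a/4$ and $1\le j\le k/12$, so that
$n_3\ge m/4$. Also $\kappa_a(s)\ge\frac1{4k}\log(1+k\min\{s,1\}/2)$, which is at
least an absolute constant times $j/k$. It is therefore enough to find $f$ with
\begin{equation}\label{eq:goal}
\E Z\ge jk^2\qquad\text{and}\qquad-\log\E e^{-sZ}\le37j^2k .
\end{equation}
The standard bounds $\PP(|X|=n)\ge e^{-m\kl(n/m\|1/2)}/(m+1)$ and
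$\kl(q\|1/2)\le4(q-1/2)^2$ give
\begin{equation}\label{eq:bin}
\PP(|X|=n_l)\ge e^{-4l^2j^2k}/(m+1).
\end{equation}

Define $g(y)=k^2e^{(y-n_1)/k^2}$ for $y\le n_1$, and $g(y)=k^2+y-n_1$ for
$y\ge n_1$. It is increasing and convex, with $g'=\min\{1,g/k^2\}$. Setting a
coordinate to zero lowers $g(|x|)$ by at most $g'(|x|)$, and $mg'\le kg$. Thus
$x\mapsto g(|x|)$ belongs to $\SB(k,0)$. Moreover
\[
\E g(|X|)\ge g(m/2)=(j+1)k^2,\qquad g(n_2)=k^2e^{-j}.
\]

\emph{The case $s\le1$.} Take $f(x)=g(|x|)$. Then $sg(n_2)\le k$, and
\eqref{eq:bin} gives $-\log\E e^{-sZ}\le k+16j^2k+\log(m+1)$. This proves
\eqref{eq:goal}.

\emph{The case $s>1$.} Here $g(n_2)\le1$, and we cut the function down to zero
below that level. Form a family of $k$-subsets of $\{1,\dots,m\}$ by keeping each
one independently with probability $m/\binom{n_2}{k}\le1$. Let $\chi(x)=1$ if the
support of $x$ contains a member of the family, and $\chi(x)=0$ otherwise.

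A point with $|x|\ge n_2$ has $\chi(x)=0$ with probability at most $e^{-m}$. A
point with $|x|=n_3$ has $\chi(x)=1$ with probability at most
\[
m\binom{n_3}{k}\Big/\binom{n_2}{k}\le m\Big(1-\frac{jk^2}{n_2}\Big)^k\le me^{-2j}\le\frac1k .
\]
As $2^me^{-m}+2/k<1$, the union bound and Markov's inequality provide a family
for which $\chi=1$ on $\{|x|\ge n_2\}$ and $\chi=0$ on at least half of
$\{|x|=n_3\}$. Fix it, put $f(x)=\chi(x)g(|x|)$, and obtain $f_i$ by setting
$x_i=0$.

If $\chi(x)=0$, every difference $f-f_i$ vanishes. If $\chi(x)=1$, at most $k$
coordinates can switch $\chi$ off, since they all lie in one member of the
family. Such a coordinate exists only if $|x|\le n_2$, and then
$f-f_i=f(x)\le1$. Each other coordinate has $f-f_i\le g'(|x|)\le1$. The
differences therefore sum to at most $2kf\le af$, so $f\in\SB(a,0)$.

Finally, $f(x)\ge g(|x|)-1$ gives $\E Z\ge jk^2$, and \eqref{eq:bin} gives
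$\PP(Z=0)\ge e^{-36j^2k}/(2m+2)$. This proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem \ref{th:reg}}\label{sec:proofreg}

Let $\varepsilon=\frac1{2000}\min\{1,\sqrt N/m\}$ and $U=\{\pm N^{-1/2}\}^N$.
Suppose that every $x\in U$ admits a $Q_x$ with
$\E_{Q_x}|\langle h,x\rangle-1|\le1/4$ and $\mathcal C(Q_x)<\varepsilon$. By
Markov's inequality, $Q_x(\langle h,x\rangle\ge1/2)\ge1/2$. We reach a
contradiction by testing \eqref{eq:valid} on two other $\HYPE(K)$ losses.

\emph{Large norms.} Take $\ell(h,z)=K(h)z$, with $z$ Bernoulli of mean $1/(4m)$.
The whole sample vanishes with probability at least $3/4$, so \eqref{eq:valid}
forces $\E_QK\le4m\,\mathcal C(Q)$ for all $Q$. Let $r_0=\sqrt N/12$. Then
$Q_x(K>r_0)\le4m\varepsilon/r_0\le1/4$, and hence
\begin{equation}\label{eq:mass}
Q_x\big(K\le r_0,\ \langle h,x\rangle\ge1/2\big)\ge1/4\qquad(x\in U).
\end{equation}
In particular $r_0\ge1$, since $K\ge1$.

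\emph{Choice of a scale.} For the integers $j\ge0$ with $r_j=2^{-j}r_0\ge1$, set
\[
A_{x,j}=\{h:\ r_j/2<K(h)\le r_j,\ \langle h,x\rangle\ge1/2\},\qquad
w_j=\tfrac14\max\{2^{-j},1/r_j\}.
\]
We have $\sum_jw_j\le1$. By \eqref{eq:mass}, the sets
$U_j=\{x\in U:Q_x(A_{x,j})\ge w_j/4\}$ cover $U$. Some $U_j$ therefore contains
at least a fraction $w_j$ of $U$. Fix this $j$, and write $r$, $w$, $A_x$ for
$r_j$, $w_j$, $A_{x,j}$. For fixed $h$ and $x$ uniform on $U_j$, Hoeffding's
inequality gives
\begin{equation}\label{eq:cap}
\PP_x(h\in A_x)\le e^{-N/(8r^2)}/w=e^{-18\cdot4^j}/w .
\end{equation}

\emph{The second loss.} Put $p=1-e^{-4^j/m}$ and
$M=\lceil2e^{4^j}\rceil\le3e^{4^j}$. Draw $x_1,\dots,x_M$ independently and
uniformly from $U_j$. Independently of them, let an observation
$z\in\{0,1\}^M$ have independent entries of mean $p$. The loss
\[
\ell(h,z)=\frac r2\,\max_{n\le M}\,z_n\mathbf 1\{h\in A_{x_n}\}
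\]
is $\HYPE(K)$. Let $\bar z_n$ be the sample mean of the $n$th entry. With
probability at least $1-e^{-2}$, some $\bar z_n$ is zero. Let $n^*$ be the first
such index, or $1$ if there is none, and let $Q=Q_{x_{n^*}}$. Then
$\E_QR\ge\frac r2\,p\,Q(A_{x_{n^*}})\ge rpw/8$. When $\bar z_{n^*}=0$,
\[
\E_QR_m\le Y:=\frac r2\sum_{n\ne n^*}\bar z_n\,Q(A_{x_n}).
\]
The index $n^*$ depends only on the sample. Given the sample, $x_n$ is thus
independent of $Q$ for $n\ne n^*$, and \eqref{eq:cap} gives
$\E Y\le\frac r2Mp\,e^{-18\cdot4^j}/w$. Since $w^{-2}\le16\cdot4^j$, Markov's
inequality yields
\[
\PP(Y>rpw/32)\le768\cdot4^je^{-17\cdot4^j}<1/4 .
\]
So $\E_QR-2\E_QR_m\ge rpw/16$ with probability at least $3/4-e^{-2}>1/2$. For
some fixed $x_1,\dots,x_M$, this probability over the sample alone exceeds $1/2$.
The event then meets the event \eqref{eq:valid}, which gives
$\varepsilon>rpw/16$.

\emph{The contradiction.} We have $p\ge\frac12\min\{1,4^j/m\}$ and
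$rw=\frac14\max\{1,4^{-j}r_0\}$. Hence
\[
\varepsilon>\frac1{128}\min\Big\{1,\frac{r_0}m\Big\}\ge\frac1{1536}\min\Big\{1,\frac{\sqrt N}m\Big\},
\]
contrary to the definition of $\varepsilon$.\qed

\end{document}
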